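# Belief revision as a collective truth-tracking process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Most inquiry is carried out by groups. Each member sees part of the evidence, and learns about the rest by hearing what the others believe. Can such a group be relied on to find the truth? Does it lose anything because its members report their beliefs sincerely, when they could have used the same words as a code for their data? And which problems can it solve at all?

For a single agent the corresponding questions are settled. Baltag, Gierasimczuk and Smets [4] call a revision method *universal* if, from a suitable prior plausibility order, it learns whatever any method can learn. They prove that AGM conditioning [1] is universal. In [5] they extend this from identifying the actual world to answering arbitrary questions about it.

There is good reason to doubt that this carries over to groups. An announcement is now both the speaker's conclusion and the hearer's evidence, and the two roles conflict. Suppose that two agents hold one bit each, want to know whether the bits are equal, and find equality more plausible. Both say "equal" whatever they hold, and neither ever learns anything. Informational cascades [6, 7] are the best-known failures of this kind, and higher-order reasoning does not prevent them [3].

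Two lines of research come close to our problem. The first is the work of Gierasimczuk and Skafte [15], who show that some single-agent truth-tracking results survive when the data are distributed. Their joint beliefs come from a merge operation on the agents' plausibility spaces. Our agents have no such operation and hear only each other's current answers.

The second line studies dialogues. Exchanging beliefs leads to agreement under a common prior, both for probabilities [13] and for well-founded plausibility orders [9], and coarse messages such as willingness to bet have a similar effect [18]. The agreed opinion need not be the one that the pooled evidence supports. Exact probabilities do reveal the evidence for generic priors [13], but that argument needs real-valued messages. The Boolean questions that a market answers from *every* prior form a small class [12]. Essentially any single transcript can be rationalized if one may choose the information structure [10, 14]. Universality asks for something different: the information structure is given, only the priors may be chosen, and the outcome must be true in every world.

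We prove two universality theorems.

The first concerns learning in the limit from positive data, dealt out arbitrarily among $n$ agents. Every problem that can be solved by any $n$ methods exchanging answers can be solved by $n$ sincere conditioning agents. We also characterize these problems. They include all learnable epistemic states of [4], but in general the class shrinks strictly each time the data are spread over one more agent.

The second concerns finite information partitions. For every yes/no question settled by the pooled information, there is a *common* linear prior under which any number of agents reach the true answer, saying only "yes" or "no" according to what they believe. The same holds for Bayesian agents who announce the more probable answer.

Like the theorem of [4], both results assert that good priors exist. In the first, the priors may differ between agents and take the timing of observations into account. The second needs neither freedom, but uses a particular rule for who speaks next. Proofs are in the Appendix.

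## 2 Notation and Basic Definitions

We use the setting of [4], with questions as in [5].

**Definition 1.** Let $\Phi$ be a countable set of *data*. A *world* is a subset of $\Phi$, and an *epistemic state* is a nonempty set $S$ of worlds. A *problem* is a pair $(S,Q)$, where $Q:S\to A$ assigns to each world its *answer*. We put $\|p\|=\{s\in S:p\in s\}$.

The state $S$ may be uncountable. Identification of the actual world is the case $Q(s)=s$.

**Definition 2.** A *prior* on a set is a total preorder $\le$ on it, where smaller means more plausible. It is *standard* if it is well-founded. A set $P$ is *believed given* a nonempty set $V$ if there is $x\in V$ such that every $y\in V$ with $y\le x$ lies in $P$.

For standard priors, this says that $P$ contains the most plausible elements of $V$.

**Definition 3.** A *data stream* is an infinite sequence of finite, possibly empty, subsets of $\Phi$. A *run* for $s\in S$ is an $n$-tuple of data streams whose data, taken together, are exactly $s$.

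The group as a whole therefore receives sound and complete information. Nothing is assumed about who observes what, or when.

## 3 Learning by Exchanging Beliefs

**Teams** At each stage $t=1,2,\ldots$, every agent receives the next data set of his stream. Then all agents simultaneously announce either an answer or the symbol "?". An agent's *view* at stage $t$ consists of his first $t$ data sets and all announcements made before $t$.

**Definition 4.** A *team* is an $n$-tuple of functions from views to $A\cup\{?\}$. It *solves* $(S,Q)$ if, in every run for every $s\in S$, all agents announce $Q(s)$ from some stage on.

For $n=1$ this is ordinary solvability in the limit. The members of an arbitrary team need not believe what they say.

**Conditioning Teams** A sincere agent conditions on everything he has seen and heard, and reports the result.

**Definition 5.** Let each agent have a prior on the set of runs. In the resulting *conditioning team*, an agent announces $a$ if he believes that the answer is $a$, given the set of runs in which he has his present view. If he believes no answer, he announces "?".

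This is a recursion on stages, since views at stage $t$ depend only on earlier announcements. The hearer takes full account of why the speaker spoke as he did.

**Priors on Worlds** A prior on $S$ induces a prior on runs, by comparing their worlds. Such priors suffice for a single agent [5]. They do not suffice for two.

**Proposition 1.** *Let $S=\mathcal P(\{p,q\})$, and let $Q(s)$ be the parity of $|s|$. No conditioning team of two agents whose priors are induced by priors on $S$ solves this problem.*

The difficulty comes from the coarseness of the messages, as the next result shows.

**Proposition 2.** *Let $S$ be identifiable in the limit. There is a linear order on $S$ such that any number of conditioning agents who share it as their prior, and who announce all their beliefs about the world at every stage, identify the actual world in the limit.*

From now on only answers are announced.

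## 4 Convergence to Truth

**Universality on Arbitrary Problems** We first need a group version of Angluin's tell-tale sets [2].

**Definition 6.** Let $\emptyset\ne X\subseteq S$. A set $u\subseteq\Phi$ *fits* $X$ if every finite subset of $u$ is included in some member of $X$. A finite set $D\subseteq\bigcap X$ is an *$n$-tell-tale* for $X$ if $Q$ is constant on

$$\{s\in S:\ D\subseteq s\text{ and }s=u_1\cup\cdots\cup u_n\text{ for some }u_1,\ldots,u_n\text{ that fit }X\}.$$

Thus, once $D$ has been observed, the answer is fixed unless some *single* agent obtains evidence against $X$. For $X=\{s\}$ and the identification question, this is Angluin's condition: $D\subseteq s'\subseteq s$ implies $s'=s$.

**Theorem 1.** *Conditioning is universal for groups. More precisely, for every $n\ge2$ and every problem $(S,Q)$, the following are equivalent:*

1. *Some team of $n$ agents solves the problem.*
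2. *Some conditioning team of $n$ agents with standard priors solves it.*
3. *$S$ is a countable union of sets that have $n$-tell-tales.*

For $n=1$, condition 3 says that $S$ is covered by countably many locally closed sets on which $Q$ is constant. This is the single-agent criterion of [5].

The main work is the implication from 3 to 2. A sincere agent cannot announce an answer that he is sure to withdraw, so he cannot simply send a signal. We construct a protocol in which every signal might, for all the sender knows, be his final answer. The protocol then coincides with conditioning on a simple prior: runs in which the agent retracts less often are more plausible. (Retractions are familiar as a cost of inquiry from Kelly's work [16].)

**Corollary 1.** *If $S$ is countable and a single learner with all the data can solve $(S,Q)$, then so can a conditioning team of any size $n\ge2$. In particular, this holds for the identification of any state that is identifiable in the limit.*

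This does not conflict with the need for non-standard priors in [4], since our priors rank runs and theirs rank worlds.

On uncountable states, dividing the evidence has a cost that no method can avoid.

**Proposition 3.** *For every $n\ge2$ there is a yes/no problem that is solved by $n$ conditioning agents, but by no team of $n+1$ agents.*

**Universality with a Common Prior** We now turn to the classical setting of agreement theorems. All evidence is present at the start, the prior is shared, and judgment is never suspended.

**Definition 7.** A *partition problem* consists of a finite set $W$, a question $Q:W\to\{0,1\}$, and partitions $\Pi_1,\ldots,\Pi_n$ of $W$, such that $Q$ is constant on every intersection $\Pi_1(w)\cap\cdots\cap\Pi_n(w)$.

The last condition says that the pooled information settles the question. Without it no method could succeed.

Fix a linear prior on $W$, and let $P$ be the set of worlds compatible with the announcements so far. When agent $i$ speaks in world $w$, he announces the answer at the most plausible world of $\Pi_i(w)\cap P$.

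**Definition 8.** In the *knockout dialogue*, agent 1 speaks first and becomes the *holder*. Agents $2,\ldots,n$ then act as *challengers* in turn. Challenger and holder speak alternately, starting with the challenger, until one repeats what the other has just said. That speaker retires. The other is now the holder and speaks once more. The last announcement of the dialogue is its *verdict*.

This rule does not depend on the problem. For two agents it is ordinary alternation.

**Theorem 2.** *Every partition problem has a common linear prior under which, in every world, the knockout dialogue ends with the true verdict. If each partition has at most $N$ cells, at most $2nN$ announcements are needed.*

The prior ensures that the winner of each exchange learns either the answer or the loser's information. It is built from an extremal spanning forest, a device also used to prove the Gallai–Roy theorem on directed paths (see [11]).

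**Corollary 2.** *For every partition problem there is a nonempty open set of common probability priors under which agents who announce the more probable answer always reach the true verdict.*

Sincerity can nevertheless cost exponentially many messages. The following problem takes only $\lceil\log_2N\rceil+1$ bits if coding is allowed.

**Proposition 4.** *Two agents hold numbers in $\{1,\ldots,N\}$ and ask whether they are equal. Suppose that they have linear priors, common or not, and announce their beliefs alternately. If the first $T$ announcements of each always determine the answer, then $T\ge\sqrt N-1$.*

We leave open whether a common prior suffices in Theorem 1, and whether Theorem 2 holds for three or more agents who speak in a fixed cyclic order.

# APPENDIX

## A Proofs from Section 3

Given a team, an event is *possible for* an agent if it holds in some run in which he has his present view. He *knows the answer* if only one answer is possible for him.

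**Lemma 1.** *(a) The first $t$ stages of a run can be continued to a run for any world that includes all the data observed so far.*

*(b) Suppose that two runs produce the same announcements through stage $t$. These announcements are also produced if each agent receives his first $t$ data sets from one run or from the other.*

*Proof.* For (a), let one agent receive the remaining data. Part (b) is the rectangle property of communication protocols [17]. It follows by induction on stages, since an announcement depends only on the speaker's data and on earlier announcements. ∎

**Proof of Proposition 1.** Suppose that such a team solves the problem. Consider the run in which both agents receive $\{p\}$ at stage 1 and nothing afterwards. By Lemma 1(a), the worlds possible for either agent at any stage are exactly $\{p\}$ and $\{p,q\}$. His announcement is therefore constant, and it must be "odd". The same holds with $q$ in place of $p$. By Lemma 1(b), both also say "odd" forever when one receives $\{p\}$ and the other $\{q\}$. This answer is false. ∎

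**Proof of Proposition 2.** By [4, Lemma 2], $S$ is countable, and every $s\in S$ has a finite $D\subseteq s$ such that $D\subseteq s'\subseteq s$ implies $s'=s$ for $s'\in S$. List as $O_1,O_2,\ldots$ all the sets $\|p\|$ and all the sets $N_w=\{u\in S:u\not\subseteq w\}$, for $w\in S$. Put $u<u'$ if the first $O_k$ that separates the two worlds contains $u'$. This is a linear order.

Fix a run for $s$. Choose $m$ so that $O_1,\ldots,O_m$ include $N_s$ and all $\|p\|$ with $p\in D$. These sets separate $s$ from every other world. For each $k\le m$ with $s\in O_k$, there is $p_k\in s$ with $\|p_k\|\subseteq O_k$.

Membership in $O_1,\ldots,O_m$ divides $S$ into finitely many intervals, one of which is $\{s\}$. Let $B_1<\cdots<B_l$ be those before $\{s\}$. Each $B_j$ is disjoint from some $O_k$ that contains $s$, so some $p_k\in s$ is false throughout $B_j$.

Suppose that everyone has excluded $B_1,\ldots,B_{j-1}$. Some agent eventually observes the datum that excludes $B_j$. He then announces his belief in $U$, the set of worlds after $B_j$. Since $U$ is upward closed in the order, an agent can believe $U$ only if all worlds possible for him lie in $U$. So $U$ is true in every run with this announcement, and everyone excludes $B_j$. By induction, $s$ eventually becomes and remains everyone's most plausible world. ∎

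## B Universality on Arbitrary Problems: Proofs

In Theorem 1, condition 2 trivially implies condition 1. For the next implication we adapt the locking sequences of [8].

**Lemma 2.** *For every $n\ge1$, condition 1 implies condition 3.*

*Proof.* Fix a solving team. A finite initial segment $\sigma$ of a run *locks* $s$ if its data lie in $s$ and, whenever it is extended by data from $s$, all announcements after $\sigma$ equal $Q(s)$. Every $s$ is locked by some $\sigma$. Otherwise we could alternately force an announcement other than $Q(s)$ and supply the next datum of $s$, obtaining a run on which the team fails.

Let $X_\sigma$ be the set of worlds locked by $\sigma$. The nonempty sets $X_\sigma$ form a countable cover of $S$. Extending $\sigma$ by empty data sets shows that all members of $X_\sigma$ have the same answer $a$.

Let $s=u_1\cup\cdots\cup u_n$ be a world that includes the data of $\sigma$, where each $u_i$ fits $X_\sigma$. Consider the run for $s$ that starts with $\sigma$ and then enumerates $u_i$ to agent $i$. We show by induction that all announcements after $\sigma$ equal $a$. At any stage, the data that $i$ has received since $\sigma$ lie in some $x\in X_\sigma$. Extend $\sigma$ by giving $i$ these same data sets and the others nothing. Since $\sigma$ locks $x$, all announcements after $\sigma$ in this extension equal $a$. So $i$ has the same view in both cases and announces $a$.

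Hence $Q(s)=a$, and the data of $\sigma$ form an $n$-tell-tale for $X_\sigma$. ∎

Now assume condition 3 and $n\ge2$. Let $X_1,X_2,\ldots$ cover $S$, with $n$-tell-tales $D_k$ and answers $a_k$. Enlarge $X_k$ to the set of all worlds that include $D_k$ and fit $X_k$. This does not change which sets fit it, so $D_k$ remains an $n$-tell-tale.

For $u\subseteq\Phi$, let $\kappa(u)$ be the least $k$ such that $D_k\subseteq u$ and $u$ fits $X_k$, if there is one. For each world $s$ we have $s\in X_{\kappa(s)}$, and there is a finite $F_s\subseteq s$ such that

$$F_s\subseteq u\subseteq s\quad\Longrightarrow\quad\kappa(u)=\kappa(s).\tag{1}$$

Indeed, start with $D_{\kappa(s)}$. For each $k<\kappa(s)$ such that $s$ does not fit $X_k$, add a finite subset of $s$ that witnesses this.

**The Protocol** Write $d_i$ for the data that agent $i$ has observed so far. The past announcements determine a *mode* and a finite *record* $E\subseteq\Phi$. Initially the mode is Idle and $E=\emptyset$.

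One rule overrides all others: *an agent who knows the answer announces it.* Every other agent follows the rules below, and says "?" unless they prescribe an answer. A stage is *silent* if everyone says "?".

- **Idle.** Fix a list $(J_m,\rho_m)$ in which every pair of an agent and a finite data set occurs infinitely often. At the $m$-th idle stage, $J=J_m$ *opens* if $\rho_m\subseteq d_J$. He then announces $a_{\kappa(E\cup d_J)}$ if this is defined and possible for him, and otherwise the first $a_k$ that is possible for him. After a silent stage the mode remains Idle. If $J$ says $a$ and all others say "?", it becomes Motion$(J,a)$. Otherwise it becomes Reset.

- **Motion$(J,a)$.** Each stage of a motion *names* an index. The first names $\kappa(E)$, or 1 if this is undefined. The later ones follow a fixed list in which every index occurs infinitely often. The *target* $k^*$ is the value of $\kappa(E\cup d_J)$ at the first stage of the motion.

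  Agent $J$ says $a$ if $k^*$ is defined, $a_{k^*}=a$, and it is possible for him that the world is in $X_{k^*}$. At a stage naming $k$, any other agent says $a$ (he *seconds*) if $a_k=a$ and it is possible for him that the world is in $X_k$ and $J$ says $a$ at this stage.

  If $J$ says $a$ and all others say "?", the motion continues. If everyone says $a$, the mode becomes Accord$(J,k)$. Otherwise it becomes Reset.

- **Accord$(J,k)$.** An agent says $a_k$ if it is possible for him that the world is in $X_k$ and $D_k\subseteq E\cup d_J$. The mode persists if everyone says $a_k$. Otherwise it becomes Reset.

- **Reset.** No answer is prescribed. After a silent stage, the set $\rho_m$ of the latest idle stage is added to $E$ and the mode becomes Idle. Otherwise it remains Reset.

These rules define a team by recursion on stages. Within a stage of a motion, $J$'s announcement is defined first.

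Every announced answer is possible for its speaker. Knowledge persists, so no stage is silent once somebody knows the answer. A set therefore enters $E$ only after an opening made by the Idle rule. Consequently *$E$ contains only data that have been observed*.

**Lemma 3.** *The protocol solves $(S,Q)$.*

*Proof.* Fix a run for $s$. First, no motion lasts forever. Suppose that Motion$(J,a)$ does. If $a=Q(s)$, the other agents say $a$ when $\kappa(s)$ is named, because the actual run witnesses their condition. This ends the motion. If $a\ne Q(s)$, then $J$ does not know the answer, so his target $k^*$ is defined and $a_{k^*}=a$. Consider a stage naming $k^*$. Had the world been in $X_{k^*}$, the others would have said $a$. They did not, so at the next stage $X_{k^*}$ is impossible for $J$, and the motion ends.

If Reset lasts forever, somebody announces an answer in that mode. This happens only when he knows it, so from the next stage everybody knows it.

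If Accord$(J,k)$ lasts forever, everybody converges to $a_k$. This answer is true if somebody knows it. Otherwise $J$'s rule gives $D_k\subseteq s$, and each agent's rule shows that the set of all his data fits $X_k$. Thus $Q(s)=a_k$ by Definition 6.

In the remaining case there are infinitely many idle stages, so nobody ever knows the answer. Every $p\in s$ is observed by some agent, who later opens with $\rho_m=\{p\}$, after which $p$ enters $E$. Eventually $F_s\subseteq E$. Someone opens after that, since pairs $(J,\emptyset)$ recur in the list. By (1), he announces $Q(s)$, and $\kappa(s)$ is both his target and the first index named. The actual run now witnesses all the conditions of the motion and of the ensuing accord. That accord lasts forever, a contradiction. ∎

**Lemma 4.** *If $j$ knows the answer at stage $t$, and by stage $t+1$ agent $i$ has observed all the data that $j$ had at $t$, then $i$ knows the answer at stage $t+1$.*

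*Proof.* Take any run, for a world $s'$, in which $i$ has the same view at $t+1$. In its first $t$ stages, replace $j$'s data sets by his actual ones. By Lemma 1(b) the announcements do not change. All these data lie in $s'$, so by Lemma 1(a) the result continues to a run for $s'$. In that run $j$ has his actual view at $t$. Hence $Q(s')$ is the answer that he knows. ∎

Fix a view $v$ that agent $i$ has at stage $t$ in some run. A run through $v$ is *steady* if, whenever $i$ announces an answer at a stage $t'\ge t$, he repeats it at $t'+1$.

**Lemma 5.** *Suppose that $i$ announces $b$ at $v$, or that he announces "?" and $b$ is possible for him. Then some steady run through $v$ has answer $b$.*

*Proof.* Start from the first $t$ stages of a run through $v$ for a world $u$ with $Q(u)=b$. We may add data from $u$ to the other agents' data sets at stage $t$, since this does not alter $v$. From stage $t+1$ on we choose everyone's data. We arrange that, from stage $t$, agent $i$ says "?" for zero or more stages and then $b$ forever.

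Somebody may come to know the answer during the construction. By Lemma 1(a), that answer is $b$. At the first such stage, $i$ either acts as planned or already says $b$ from knowledge. At the next stage we give him all the data observed so far, and Lemma 4 finishes the construction. We may therefore assume that the overriding rule never applies.

We use two constructions.

*(M) Completing a motion.* Suppose that at stage $t_1$ the mode is Motion$(J,b)$, that $u\in X_{k^*}$, and that we may add to the data of all agents other than $J$. As long as the data lie in $u$, agent $J$ keeps saying $b$.

Let $t_2\ge t_1$ be the first stage due to name an index $k$ such that $a_k=b$ and $u$ fits $X_k$. It exists because $k^*$ qualifies. At stages from $t_1$ to $t_2-1$, either the named set has another answer or $u$ does not fit it. In the latter case, give the agents other than $J$ a finite part of $u$ that does not fit it. Then nobody seconds before $t_2$.

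The data observed through $t_2$ form a finite subset of $u$, so they lie in some $u'\in X_k$. Continue to a run for $u'$, giving $D_k$ to $J$ at stage $t_2+1$. This run witnesses the condition for seconding at $t_2$, and the condition of the accord at every later stage. So everyone says $b$ from $t_2$ on, and $Q(u')=b$.

*(I) Starting from Idle.* At each idle stage give $F_u$ to the scheduled agent, unless the stage is $t$ and that agent is $i$. Someone eventually opens. He announces $b$: by hypothesis if he is $i$ at stage $t$, and by (1) otherwise. Give him $F_u$ at the first stage of the motion. His target is then $\kappa(u)$, and (M) applies.

Now consider the situation at stage $t$.

1. *The mode is Idle.* Apply (I).

2. *Agent $i$ says "?" in Reset, in an accord, or in his own motion.* The group returns through Reset to Idle, with $i$ saying "?" throughout. Apply (I).

3. *Agent $i$ says $b$ in his own motion.* By his rule, the initial run can be chosen with $u\in X_{k^*}$. Apply (M) with $t_1=t$.

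4. *Agent $i\ne J$ says "?" in Motion$(J,a)$.* If $t$ is the first stage of the motion, give $F_u$ to $J$, so that $u\in X_{k^*}$. If it is a later stage and $k^*$ is defined, then $D_{k^*}\subseteq u$. So either $u\in X_{k^*}$, or we can give $J$ a finite part of $u$ that makes $X_{k^*}$ impossible for him, and we do so. In all cases, either $J$ says "?" or we have $u\in X_{k^*}$ and $a=b$. If the motion continues, apply (M) with $t_1=t+1$. Otherwise the next mode is Reset, because $i$ did not second, and we proceed as in case 2.

5. *Agent $i$ seconds at a stage naming $k$, or says $a_k$ in Accord$(J,k)$.* Choose as the initial run one that witnesses his condition. It witnesses the same condition for the others, so everyone says $b$ at stage $t$. Give $D_k$ to $J$ at stage $t+1$. The accord then lasts forever. ∎

**Proof of Theorem 1.** It remains to derive 2 from 3. Let $R_i(r)$ be the number of times that $i$, following the protocol in run $r$, announces an answer and does not repeat it at the next stage. This is finite by Lemma 3. Put

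$$r\le_i r'\iff R_i(r)\le R_i(r').$$

This is a standard prior.

All runs through a view $v$ contain the same retractions by $i$ up to that point, and by Lemma 5 some of them are steady. So the most plausible runs through $v$ are exactly the steady ones.

If $i$ announces $b$ at $v$, he announces it forever in every steady run. By Lemma 3 these runs all have answer $b$, so he believes $b$. If he announces "?", at least two answers are possible for him. By Lemma 5 both occur in steady runs, so he believes no answer.

By induction on stages, the conditioning team with these priors makes exactly the announcements of the protocol. ∎

**Proof of Corollary 1.** By Lemma 2 with $n=1$, each world $s$ lies in a set with a 1-tell-tale $D$. Then $Q$ is constant on the worlds between $D$ and $s$, so $D$ is an $n$-tell-tale for $\{s\}$, for every $n$. The singletons form a countable cover. Finally, identifiable states are countable [4, Lemma 2]. ∎

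**Proof of Proposition 3.** Let $\Phi$ be the set of finite binary strings. A *branch* is the set of prefixes of an infinite binary sequence. Let $S$ consist of all branches and all unions of $n+1$ distinct branches. The question is whether the world is a single branch.

A set that fits the family of branches is a chain in the prefix order. A union of $n$ chains cannot contain $n+1$ pairwise incomparable strings. Hence $\emptyset$ is an $n$-tell-tale for this family. Every other world includes a set $D$ of $n+1$ pairwise incomparable strings, and $D$ is an $n$-tell-tale for the worlds that include it. So Theorem 1 applies.

In any countable cover of $S$, some member $X$ contains $n+1$ distinct branches. Each of them fits $X$. Their union includes $\bigcap X$ and has the other answer. So $X$ has no $(n+1)$-tell-tale, and by Lemma 2 no team of $n+1$ agents succeeds. ∎

## C Universality with a Common Prior: Proofs

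We prove the following statement about partition problems by induction on $n$.

**(H)** *Suppose that every cell of the first holder contains a world with answer $c$. Then there is a linear prior under which, in every world, he opens with $c$ and the dialogue ends with the true verdict.*

For $n=1$ all worlds have answer $c$, and any prior works. Let $n\ge2$.

**The Forest** Call $c$ the holder's *side*, and $1-c$ the first challenger's side. A *cell* now means a cell of one of these two agents, labelled by its owner. Each world lies in two cells. It *supports* the one whose owner's side is its answer. A cell $x$ *can lean on* a cell $y$ of the other agent if some world in $x\cap y$ supports $x$.

A *forest* declares some of the challenger's cells to be roots, and gives every other cell a parent on which it can lean, without cycles. Roots have depth 1, so the challenger's cells have odd depth and the holder's have even depth. A forest exists by the hypothesis of (H): make all the challenger's cells roots.

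Choose a forest with as few cells of depth 1 as possible, then as few of depth 2 as possible, and so on. Write $h(x)$ for the depth of $x$.

The two cells of a world have different depths. Call the shallower one *early* and the other *late*. Let $W_t$ be the set of worlds whose early cell has depth $t$. The late cells of these worlds all belong to the same agent. Let $c_t$ be his side, and put

$$G_t=\{w\in W_t:\text{ the late cell of }w\text{ contains a world of }W_t\text{ with answer }c_t\}.$$

All worlds in $W_t\setminus G_t$ have answer $1-c_t$.

**Lemma 6.** *(a) Let $x$ be the late cell of a world in $G_t$. Then $x\cap G_t=x\cap W_t$, and this set either has answer $c_t$ throughout or is included in a single early cell.*

*(b) Every cell of depth $t$ that meets $W_t$ also meets $G_t$.*

*Proof.* (a) The equality holds by definition. Suppose that $w,w'\in x\cap W_t$ have answers $1-c_t$ and $c_t$ respectively, and that their early cells $y,y'$ are different. Then $y$ can lean on $x$, and $x$ can lean on $y'$. Make $y'$ the parent of $x$, and $x$ the parent of $y$.

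The path from $y'$ to its root is unchanged, so $x$ and $y$ now have depths $t+1$ and $t+2$. Every other cell follows its old path until it reaches a root, $x$ or $y$. We therefore still have a forest. The cells of depth at most $t$, other than $y$, keep their depths, and no other cell acquires such a depth. This contradicts the choice of the forest.

So any two worlds of $x\cap W_t$ with different answers have the same early cell. If both answers occur, it follows that all these worlds have the same early cell.

(b) Suppose that $y$ has depth $t$ and meets $W_t$ but not $G_t$. Then every world in $y\cap W_t$ supports $y$, so $y$ has no children. Make the late cell of one of these worlds the parent of $y$. This increases the depth of $y$ and changes no other depth, again a contradiction. ∎

**The Prior** For each nonempty $G_t$, restrict to $G_t$ the partitions of the owner of the late cells and of the remaining $n-2$ challengers. By Lemma 6(a), their pooled information settles $Q$ on $G_t$. Each late cell that meets $G_t$ contains a world of $G_t$ with answer $c_t$. So the induction hypothesis gives an order $\le_t$ on $G_t$ under which this agent, as first holder, opens with $c_t$ and the verdict is true.

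Order $W$ by listing $G_1,G_2,\ldots$ in turn, each in its order $\le_t$. Put all remaining worlds last, in any order.

**Lemma 7.** *Let $t\ge0$ and $P_t=\bigcup_{m\ge t}W_m$, where $W_0=\emptyset$. Let $x$ be a cell that meets $P_t$. The most plausible world of $x\cap P_t$ supports $x$ if and only if $h(x)>t$, provided that $x$ belongs to the holder when $t=0$.*

*Proof.* Since $x$ meets $P_t$, we have $h(x)\ge t$.

Suppose that $h(x)>t$. Then $x$ is not a root. It is supported by a world that it shares with its parent, and this world lies in $G_{h(x)-1}$. Let $m\ge t$ be least such that $x$ meets $G_m$. Then $m<h(x)$, so $x$ is late there. The most plausible world of $x\cap P_t$ is the $\le_m$-first world of $x\cap G_m$. By the choice of $\le_m$ it has answer $c_m$, so it supports $x$.

Suppose that $h(x)=t$. Then $x\cap P_t=x\cap W_t$. By Lemma 6(b), its most plausible world $w$ lies in $G_t$. Let $z$ be the late cell of $w$. By Lemma 6(a), either $z\cap G_t$ has answer $c_t$ throughout, or it is included in $x$. In the second case $w$ is also the $\le_t$-first world of $z\cap G_t$. In both cases $Q(w)=c_t$, so $w$ does not support $x$. ∎

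**Proof of Theorem 2.** We first complete (H). Number the opening announcement 0. By Lemma 7 it is always $c$, and it leaves the public set equal to $P_1=W$.

Suppose that nobody has retired before announcement $t\ge1$, and that the public set is $P_t$. The speaker is the owner of the cells of depth $t$. By Lemma 7, he maintains his side on $P_{t+1}$ and repeats his opponent's announcement on $W_t$. So in a world of $W_t$ the first exchange ends at announcement $t$, with public set $W_t$.

The winner now speaks once more. On $W_t\setminus G_t$ he says $1-c_t$, and on $G_t$ he says $c_t$. In the first case all remaining worlds have answer $1-c_t$, so every later announcement is true. In the second case the public set is $G_t$, and his announcement is the opening of the dialogue for $\le_t$, whose verdict is true. This proves (H).

For an arbitrary partition problem, let $W'$ be the union of the cells of agent 1 that contain a world with answer 1. Order $W'$ by (H) with $c=1$, and put the other worlds last. The opening announcement reveals whether the world is in $W'$. Outside $W'$ every answer is 0, so the verdict is always true.

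Each forest has at most $2N$ cells. Each exchange therefore takes at most $2N$ announcements, including the winner's extra one, and $1+2N(n-1)\le2nN$. ∎

**Proof of Corollary 2.** Take the order from Theorem 2. Consider the positive probability priors in which each world outweighs all later worlds together. They form a nonempty open set. Under any of them, the more probable answer given a set of worlds is the answer at its first world. The dialogue is therefore unchanged. ∎

**Proof of Proposition 4.** In the world $(x,x)$, an agent says "equal" only if $(x,x)$ is his most plausible world. This world is never eliminated, so he then says "equal" forever. The transcript in $(x,x)$ is thus determined by how many times each agent says "unequal", which leaves at most $(T+1)^2$ possibilities.

If $(x,x)$ and $(y,y)$ had the same transcript for some $x\ne y$, then so would $(x,y)$, by the rectangle property. That transcript would not determine the answer. Hence $(T+1)^2\ge N$. ∎
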